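# A Sharp Gap in Sequential Probability Assignment for Strongly Connected Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a deterministic, strongly connected machine over a fixed alphabet of $\alpha\ge2$ letters, in which every letter is allowed at every state and every state has its own free probability distribution. With finitely many states, the minimax regret on individual sequences of length $n$ is known to grow as $\log n$. We show that with infinitely many states it is at least $(c_\alpha-o(1))\sqrt n$ nats, uniformly over all such machines, where $c_\alpha=2\sqrt{(\alpha-1)(\pi^2/6-1)}$. The renewal machine attains this constant. Thus no rate between $\log n$ and $\sqrt n$ occurs, while every exponent in $[1/2,1]$ does. Among these infinite machines, the renewal machine also has the fewest types at every length, and a lower bound of order $\sqrt n$ holds for the expected redundancy as well. Finally, the least regret of a $k$-state machine of this kind is determined for all $n$ and $k$, up to factors depending only on $\alpha$.**

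***Index Terms*—Universal coding, minimax regret, method of types, infinite-state machines, renewal processes, minimum description length.**

## I. Introduction

A machine summarizes the past of a sequence in a state, which is updated after each letter. Attaching a distribution of the next letter to every state gives a family of probability assignments. The regret of a sequential scheme is its excess code length over the member of this family that is best in hindsight. For a strongly connected machine with $k$ states and $\alpha$ letters, the minimax regret at length $n$ is

$$R_n=\frac{(\alpha-1)k}{2}\log n+O(1).\tag{1}$$

Weinberger, Merhav, and Feder [1] showed that essentially this cost is paid on most sequences of most types. Their result gave a deterministic meaning to Rissanen's minimum description length (MDL) bound [2]. Its proof rests on a lower bound for the number of types and a lower bound for the size of a type.

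We ask what happens when finiteness is dropped from the assumptions of [1] and the others are kept. The state may then contain a counter, a stack, or any other unbounded memory. Could a well-designed machine offer such a memory at a cost slightly above (1), say $\log^2n$ or $n^{1/10}$?

Rates above $\log n$ have so far been studied class by class. Shields [3] showed that the class of all ergodic sources has no universal rate. Csiszár and Shields [4] found the rate $\sqrt n$ for renewal processes, and larger powers of $n$ for Markov renewal processes. Flajolet and Szpankowski [5] computed the constant for the renewal regret. The state of a renewal process is the time since the last event, which is only one of uncountably many ways to organize an unbounded memory.

Our main result is that no other way is asymptotically cheaper. Every infinite strongly connected machine, with all letters allowed and free parameters at every state, satisfies

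$$R_n\ge(c_\alpha-o(1))\sqrt n,\qquad c_\alpha=2\sqrt{(\alpha-1)\left(\frac{\pi^2}{6}-1\right)}.\tag{2}$$

The $o(1)$ term does not depend on the machine, and the renewal machine attains the constant. Within this setting, a regret of $o(\sqrt n)$ therefore forces the machine to be finite and the regret to obey (1).

The main difficulty is that nothing is known about the graph. The return path from a state may be much longer than the sequence, no mixing is available, and the cofactor in Whittle's formula [6] for the size of a type may be exponentially small. We address this with a bound on the cofactor that depends only on how often the sequence departs from a fixed acyclic set of edges. If the regret is small, this bound implies that few types have few departures. A union bound over those types then lets the given machine imitate the renewal machine with negligible loss.

Section II states the lower bounds and proves those that hold at every length. Section III proves (2). Section IV treats achievability and shows that the assumptions cannot simply be removed. Section V gives a bound for arbitrary machines and applies it to finite machines whose size is comparable to a power of $n$.

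## II. Problem Formulation and Performance Bounds

Let $\beta=\alpha-1\ge1$ and $A=\{0,1,\dots,\beta\}$. Logarithms are natural unless a base is shown. A *machine* $F=(S,f,z_0)$ has a finite or countable state set $S$, a next-state function $f:S\times A\to S$, and an initial state $z_0$. We regard $(s,a)$ as an edge from $s$ to $f(s,a)$ and identify a string with its walk from $z_0$. For a given walk $x$, let $n_{sa}$ be the number of uses of $(s,a)$, and let $n_s=\sum_an_{sa}$ be the number of exits from $s$.

A *model* assigns an arbitrary distribution $p(\cdot|s)$ on $A$ to each state, and gives $x$ the probability $\prod p(a|s)^{n_{sa}}$. The largest such probability is

$$\hat P(x)=\prod_{s,a:\ n_{sa}>0}(n_{sa}/n_s)^{n_{sa}}.\tag{3}$$

Strings with the same counts $n_{sa}$ form a *type*. Let $N_n(F)$ be the number of types of length $n$, and write $\hat P(T)=\sum_{x\in T}\hat P(x)$. One model is best for all strings of a type, so $\hat P(T)\le1$.

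A *scheme* for length $n$ is a distribution $Q$ on $A^n$. Its *regret* on $x$ is $\log(\hat P(x)/Q(x))$. By Shtarkov's formula [7], the minimax regret is

$$R_n(F)=\min_Q\max_{x\in A^n}\log\frac{\hat P(x)}{Q(x)}=\log\sum_{x\in A^n}\hat P(x).\tag{4}$$

The minimax *expected redundancy* is $\bar R_n(F)=\min_Q\sup_PD(P\|Q)$, where $P$ ranges over the laws of the models on $A^n$. Since $\hat P(x)\le\sum_a\hat P(xa)$, the regret $R_n$ is nondecreasing in $n$. Hence

$$\sum_{|x|\le n}\hat P(x)\le(n+1)e^{R_n(F)}.\tag{5}$$

Call $F$ *trap-free* if infinitely many states can be reached from every state. Every infinite strongly connected machine is trap-free. The *renewal machine* $F_{\rm ren}$ has states $0,1,2,\dots$, starts at $0$, and obeys $f(j,0)=j+1$ and $f(j,a)=0$ for $a\ne0$.

*Theorem 1:* For every $\alpha\ge2$ and $\varepsilon>0$ there is $n_0$ such that, for every trap-free machine $F$ and every $n\ge n_0$,

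$$R_n(F)\ge(c_\alpha-\varepsilon)\sqrt n.$$

The proof is in Section III. Together with (1), which is [1, (38) and (40)], it gives the gap.

*Corollary 1:* A strongly connected machine either is finite and satisfies (1), or is infinite and satisfies (2).

The bound also has a form in the spirit of [1]. Unlike the statement there, it refers to a selected collection of types rather than to all types.

*Corollary 2:* Let $\varepsilon>0$, let $n$ be large enough in terms of $\alpha$ and $\varepsilon$, and let $F$ be trap-free. There is a collection $\mathcal C$ of types of length $n$, depending only on $F$ and $n$, with the following property. If $T$ is uniform in $\mathcal C$ and $x$ is uniform in $T$, then any given scheme has regret at least $(c_\alpha-\varepsilon)\sqrt n$ on $x$ with probability at least $1-e^{-\varepsilon\sqrt n/2}$.

*Proof:* Group the types by $\lfloor-\log\hat P(T)\rfloor$. There are at most $1+n\log\alpha$ groups. Let $\mathcal C$ be the group that contributes most to (4), and let $\mu$ be the law of $x$. On the support of $\mu$, Theorem 1 gives

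$$\frac{\hat P(x)}{\mu(x)}=|\mathcal C|\hat P(T)\ge\frac{e^{R_n-1}}{1+n\log\alpha}\ge e^{(c_\alpha-\varepsilon/2)\sqrt n}.$$

By Markov's inequality, $Q(x)/\mu(x)$ exceeds $e^{\varepsilon\sqrt n/2}$ with probability at most $e^{-\varepsilon\sqrt n/2}$. Q.E.D.

The absence of traps is used only through the next lemma. Let $S_n$ be the finite set of states reachable from $z_0$ in fewer than $n$ steps.

*Lemma 1:* If $F$ is trap-free, one outgoing edge can be selected at each state of $S_n$ so that the selected edges contain no directed cycle.

*Proof:* At $s$, select the first edge of a shortest path from $s$ to $S\setminus S_n$. The distance to $S\setminus S_n$ decreases along every selected edge. Q.E.D.

Fix such a selection. Permuting the letters separately at each state changes none of the quantities above, so we may assume that every selected edge carries the letter $0$. A step along any other edge is a *deviation*. In a walk of length at most $n$, **every closed subwalk contains a deviation**.

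*Theorem 2:* Let $F$ be trap-free.

a) For every $n$, $N_n(F)\ge N_n(F_{\rm ren})$. For $\alpha=2$, the right side is the total number of partitions of the integers $0,1,\dots,n$.

b) Let $n\ge16$ and $m=\lfloor\sqrt n/4\rfloor$. Every scheme has regret at least $m/2$ on all but a fraction $e^{-m/2}$ of the strings of length $n$ with exactly $m$ deviations.

c) For every $n$, $\bar R_n(F)\ge\sqrt n/15$.

*Proof:* a) A type of $F_{\rm ren}$ is specified by the multiset of its complete phrases $0^{j-1}a$, $a\ne0$. Number these phrases by $d=(j-1)\beta+a-1$. The types then correspond to the lists $0\le d_1\le\dots\le d_m$, $m\ge0$, with

$$\sum_i(\lfloor d_i/\beta\rfloor+1)\le n.$$

Encode a list as an infinite sequence of answers, "take" or "drop". The sequence has exactly $m$ takes, and the $i$th take is preceded by $d_i$ drops in all.

These answers drive a walk of length $n$ in $F$. If the current state has an edge with a nonzero letter that has not been dropped, consider the one with the smallest letter and read the next answer. On "take", traverse it. On "drop", stay in place and never use that edge again. If all $\beta$ such edges have been dropped, follow the letter $0$.

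Between takes $i-1$ and $i$, the steps with letter $0$ leave distinct states, each of which has absorbed $\beta$ drops. There are at most $\lfloor d_i/\beta\rfloor$ such steps, so all $m$ takes occur within $n$ steps.

Now compare two lists at their first differing answer. The two walks agree so far and are considering the same edge. One uses it once more and the other never does. Their types therefore differ.

b) The set $D$ of these strings has size $\binom nm\beta^m\ge(\beta n/m)^m$. Fix $x\in D$. At each state from which $x$ deviates, give every nonzero letter probability $1/(\beta(m+1))$. At all other states give the letter $0$ probability one.

No state is exited more than $m+1$ times. Each of the at most $m$ states of the first kind thus has at most $m$ exits with letter $0$, and

$$\hat P(x)\ge(\beta(m+1))^{-m}\left(\frac m{m+1}\right)^{m^2}\ge(e\beta(m+1))^{-m}.$$

Since $m(m+1)\le n/8$, we get $|D|\hat P(x)\ge(8/e)^m\ge e^m$. Regret below $m/2$ therefore requires $Q(x)>e^{m/2}/|D|$, which holds for at most a fraction $e^{-m/2}$ of $D$.

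c) For $n<12$, use $\bar R_n\ge\bar R_1=\log\alpha$. Otherwise let $m=\lfloor0.3\sqrt n\rfloor\ge1$. Make the states of $S_n$ *active* independently with probability $1/2$. An active state emits $1$ with probability $1/m$ and $0$ otherwise. An inactive state emits $0$.

Let $Y$ be the number of distinct states from which the output deviates. These states are known to be active. The mutual information between the model and the output, which is a lower bound on $\bar R_n$, is thus at least $(\log2)\,\mathbb EY$.

A walk visits each state at most once between consecutive deviations. Hence the $i$th deviation occurs at the state of an earlier deviation with probability at most $(i-1)/m$.

Before the $m$th deviation, the current state has at most $m-1$ earlier exits. The likelihood factors over states and $(1-1/m)^{m-1}\ge1/e$, so this state is active with posterior probability at least $1/(1+e)$. The next step is then a deviation with conditional probability at least $1/((1+e)m)$. By Markov's inequality, fewer than $i\le m$ deviations occur in $n$ steps with probability at most $i(1+e)m/n$. Therefore

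$$\mathbb EY\ge\sum_{i=1}^m\left(1-\frac{i-1}m-\frac{i(1+e)m}n\right)=\frac{m+1}2\left(1-\frac{(1+e)m^2}n\right)\ge0.099\sqrt n.$$

Finally, $0.099\log2>1/15$. Q.E.D.

*Comparison with earlier results:* Applying [1] to finite subgraphs shows that $R_n/\log n\to\infty$ for an infinite strongly connected machine, but gives no rate. Theorem 2a) replaces the polynomial count of types in [1, Lemma 2], due to Alon, by an exact extremal statement for infinite machines. The results of [4], [5] concern particular graphs. So do the results for Markov chains in [8], [9] and for renewal prediction in [10]. We know of no earlier rate that applies to every infinite strongly connected machine.

Other rates arise when the parameters are constrained, as in envelope classes [11] or classes with continuity conditions [12]. Theorem 1 does not apply to such classes.

The number $\pi^2/6-1$, and the generating function that yields it, come from [5]. What is new is that it bounds all trap-free machines. Driving a walk by a list of exits at each state is a standard device, used for example in [13].

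## III. The Sharp Constant and the "Random Delay" Approach

Put $w(0)=1$ and $w(i)=i^ie^{-i}/i!$. This sequence decreases, $w(i)\ge e^{-i}$, and by Stirling's inequalities

$$e^{-1}i^{-1/2}\le w(i)\le(2\pi i)^{-1/2},\qquad i\ge1.\tag{6}$$

The proof of Theorem 1 needs two lemmas. The first takes the place of [1, Lemma 3] and is proved in Appendix A.

*Lemma 2:* Let $F$ be trap-free. Let $T$ be a type of length at most $n$, with $m_s$ deviations from state $s$ and $m$ deviations in all. For every integer $L\ge1$,

$$\log\hat P(T)\ge\sum_s\sum_{a\ne0}\log w(n_{sa})-\frac{m\log(L+1)}L-\log L\sum_{s:\,m_s>0}\min\left\{1,\frac{Lm_s}{n_s}\right\}.\tag{7}$$

In particular, $L=1$ gives $\hat P(T)\ge(2e)^{-m}$.

Given integers $J$ and $b$, a *plan* is an array $v=(v_{ja})$, $1\le j\le J$, $1\le a\le\beta$, with entries in $\{0,\dots,b\}$. Write $|v_j|=\sum_av_{ja}$. The *weight* of the plan is $\prod_{j,a}w(v_{ja})$ and its *cost* is $\sum_jj|v_j|$. In the renewal machine, $v_{ja}$ would count the phrases $0^{j-1}a$, and the cost would be their total length. The second lemma is proved in Appendix B.

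*Lemma 3:* For every $\varepsilon>0$ there are $\eta,C>0$ and an integer $b$ such that, for all large $n$ and $J=\lceil C\sqrt n\rceil$, the plans of cost at most $(1-\eta)n$ have total weight at least $e^{(c_\alpha-\varepsilon)\sqrt n}$.

*Proof of Theorem 1:* Take $\eta,C,b,J$ from Lemma 3, and consider only plans of cost at most $(1-\eta)n$. Put $B=2\beta bC$, so that $\beta bJ\le B\sqrt n$ for large $n$. Choose an integer $L$, then an integer $h\ge\beta b$, and then $\delta>0$, so that

$$\frac{B\log(L+1)}L+\left(\frac{BL}h+\delta\right)\log L\le\varepsilon,\qquad\beta\delta\log(b+1)\le\varepsilon,\qquad B\delta\le\frac\eta2.\tag{8}$$

All constants, and the meaning of "large $n$", will depend only on $\alpha$ and $\varepsilon$. We may assume $R_n(F)\le c_\alpha\sqrt n$.

*Step 1: There are few relevant types.* Let $\mathcal T$ be the set of types of length at most $n$ with at most $B\sqrt n$ deviations. By Lemma 2 and (5),

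$$|\mathcal T|\le(n+1)e^{c_\alpha\sqrt n}(2e)^{B\sqrt n}.$$

Hence $2^{B\sqrt n}|\mathcal T|\le e^{C_1\sqrt n}$ for a constant $C_1$. Fix an integer $M$ with $\delta\log(M/h)\ge C_1+1$.

*Step 2: Random delays.* Give each $s\in S_n$ an independent *delay* $\tau_s$, uniform on $\{0,\dots,M-1\}$. Call $s$ *critical* for a type if

$$m_s>0\quad\text{and}\quad0<n_s-\tau_s\le h.$$

For a fixed $T\in\mathcal T$, at most $B\sqrt n$ states have $m_s>0$. They are critical independently, each with probability at most $h/M$. The probability that some $T\in\mathcal T$ has at least $\delta\sqrt n$ critical states is therefore at most

$$|\mathcal T|\,2^{B\sqrt n}(h/M)^{\delta\sqrt n}\le e^{-\sqrt n}\le1/4.$$

Call the delays *good* if no such $T$ exists.

*Step 3: The walk of a plan.* Given delays and a plan $v$, generate a walk as follows. The first $\tau_s$ exits from $s$ use the letter $0$. At its next exit, $s$ is *opened*. If it is the $j$th state to be opened, denote it by $s_j$. Starting with that exit, its exits use the letters

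$$1^{v_{j1}}\,2^{v_{j2}}\cdots\beta^{v_{j\beta}}\,0\,0\,0\cdots,$$

where exponents denote repetition. Stop just before a $(J+1)$st state would be opened, or after $n$ steps, whichever comes first. Every prefix of this walk has its type in $\mathcal T$.

Let $V$ be the number of states that the walk exits. When a state is first reached, its delay is independent of the past and equals $0$ with probability $1/M$. The walk stops no later than its arrival at the $(J+1)$st state of delay $0$. So $\mathbb EV\le M(J+1)$ for each plan.

For each plan, then, with probability at least $1/2$ the delays are good and $V\le4M(J+1)$. By averaging, we can fix good delays for which the plans with $V\le4M(J+1)$ carry at least half of the total weight. Keep only these plans.

*Step 4: All $J$ states are opened.* Suppose that, after some prefix, an opened state still has planned deviations left. It has made at least one and fewer than $\beta b$ exits since its delay ended, all of them deviations. It is thus critical for that prefix. At any time, therefore, at most $\delta\sqrt n$ opened states have deviations left.

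It follows that the number of deviations from the opening of $s_j$ onward is at most $\beta b\delta\sqrt n+\sum_{i\ge j}|v_i|$. Every return to $s_j$ needs a new deviation. The number of exits from $s_j$, from its opening onward, thus exceeds this bound by at most one. The exits made during delays number at most $MV$. The length of the walk is at most

$$MV+J+J\beta b\delta\sqrt n+\sum_ii|v_i|\le O(\sqrt n)+B\delta n+(1-\eta)n<n$$

for large $n$. So the walk was not stopped by the time limit, and it has opened $J$ states.

*Step 5: Counting.* With the delays fixed, the counts at a state determine its sequence of exits. The type therefore determines the walk and the order of opening.

It also determines $v_j$ whenever $s=s_j$ is not critical. If $m_s=0$, then $v_j=0$. Otherwise $n_s-\tau_s>h\ge\beta b$, and $v_{ja}=n_{sa}$ for all $a\neq 0$. Each type thus comes from at most $(b+1)^{\beta\delta\sqrt n}\le e^{\varepsilon\sqrt n}$ plans.

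Apply (7) to the type $T$ of a plan $v$. We have $n_{s_ja}\le v_{ja}$ for $a\ne0$, and $w$ decreases, so the first term of (7) is at least the logarithm of the weight of $v$. A noncritical state with $m_s>0$ has $n_s>h$, so the last sum in (7) is at most $(\delta+BL/h)\sqrt n$. By (8), $\hat P(T)$ is at least $e^{-\varepsilon\sqrt n}$ times the weight of $v$.

Summing over the retained plans and using (5), we obtain

$$(n+1)e^{R_n(F)}\ge\tfrac12e^{(c_\alpha-3\varepsilon)\sqrt n}.$$

Since $\varepsilon$ is arbitrary, the theorem follows. Q.E.D.

## IV. Achievability and the Possible Rates

Knowledge of $n$ does not affect rates of order $\sqrt n$ or more. Let $Q_N$ attain (4) at length $N$, and continue it with independent uniform letters. The mixture $\sum_NQ_N/(N(N+1))$ is strongly sequential in the sense of [1]. Its regret at every length $n$ is at most $R_n+\log(n(n+1))$. It is enough, therefore, to bound $R_n$.

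*Theorem 3:* a) For every $n\ge1$, $R_n(F_{\rm ren})\le c_\alpha\sqrt n+\frac12\log n+1$.

b) For every $\gamma\in[1/2,1]$, some strongly connected machine has $R_n=\Theta(n^\gamma)$.

*Proof:* Define the decreasing function $g(u)=\log\sum_{i\ge0}w(i)e^{-iu}$ for $u>0$. Appendix B shows that

$$\int_0^\infty g(u)\,du=\frac{\pi^2}6-1,\qquad g(u)\le-\tfrac12\log(1-e^{-u})\le\tfrac12\log(1+1/u).\tag{9}$$

Take a rooted tree, possibly infinite, whose internal nodes each have $\alpha$ children. Its *dictionary machine* has the internal nodes as states, starts at the root, and returns to the root upon reaching a leaf. Every string splits into phrases, which are leaves, followed by a tail, which is an internal node.

Suppose that the tail is empty, that phrase $y$ occurs $v_y$ times, and that $m=\sum_yv_y$. Every model induces a subprobability distribution on phrases, and every finitely supported distribution is induced by some model. So $\hat P(x)=\prod_y(v_y/m)^{v_y}$. Summing over the orderings of the phrases gives

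$$\frac1{w(m)}\prod_yw(v_y).\tag{10}$$

Appending a tail cannot increase $\hat P$. Let $t_n$ be the largest number of internal nodes on one of the levels $0,\dots,n$. Multiply (10) by $\exp(\lambda(n-\sum_yv_y|y|))\ge1$, sum over $v$, and use (6). For every $\lambda>0$ this gives

$$R_n\le\lambda n+\sum_yg(\lambda|y|)+\log(e\,t_n\sqrt n).\tag{11}$$

a) The renewal machine has $t_n=1$ and $\beta$ phrases of each length. The sum in (11) is at most $\beta(\pi^2/6-1)/\lambda$. Minimize over $\lambda$.

b) For $\gamma<1$, write $\gamma=d/(d+1)$ with $d\ge1$. Take a tree with $i_j$ internal nodes on level $j$, where $i_0=1$ and $i_j=\min\{\alpha i_{j-1},\lceil j^{d-1}\rceil\}$. It grows polynomially, so every internal node has a leaf below it, and the machine is strongly connected. The number of phrases of length at most $r$ is

$$W(r)=1+\beta\sum_{j<r}i_j-i_r=\Theta(r^d).$$

By (9), the sum in (11) equals $\int_0^\infty W(u/\lambda)(-g'(u))\,du=O(\lambda^{-d})$. Taking $\lambda=n^{-1/(d+1)}$ gives $R_n=O(n^\gamma)$.

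Conversely, choose $r=\Theta(n^{1/(d+1)})$ with $rW(r)\le n$, and use each phrase of length at most $r$ zero times or once. By (5) and (10), $(n+1)e^{R_n}\ge(1+1/e)^{W(r)}$.

For $\gamma=1$, modify $F_{\rm ren}$ so that all letters lead from each even state to the next state. At least $\alpha^{n/2}$ strings of length $n$ then have $\hat P(x)=1$. Q.E.D.

Traps destroy the gap. In $F_{\rm ren}$, keep the edges from state $j-1$ to the root only when $j$ is a perfect square, and send the other return edges to one new absorbing state. The computation above applies with $d=1/2$, and the absorbing state adds only $O(\log n)$. The regret is $\Theta(n^{1/3})$. If those edges are deleted instead, the same rate occurs on a strongly connected graph with some letters forbidden.

## V. Application to General and Finite Machines

We now drop all connectivity assumptions. The *footprint* of a walk is the directed multigraph $H$ formed by its states and edges. Its *rank* $K(H)$ is the number of edges, minus the number of vertices, plus one. Let

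$$\Phi_\ell=\sum_H2^{K(H)},$$

where $H$ ranges over the distinct footprints of strings of length at most $\ell$. Formula (3) defines $\hat P$ for walks from any initial state. The following lemma is proved in Appendix C.

*Lemma 4:* There is an absolute constant $C_2$ with the following property. Let $y$ be a nonempty walk from $s$ to $t$ whose footprint $H$ is strongly connected and has rank $K$. Close $y$ by a shortest path from $t$ to $s$ in $H$. Let $\varphi_e$ count the uses of edge $e$, and $\varphi_t$ the exits from $t$, in this closed walk. For every integer $M\ge1$, the walks $x$ from $s$ to $t$ in $H$ whose counts satisfy $M\varphi_e<n_e\le4M\varphi_e$ for all $e$ have length at most $8M|y|$, and

$$\sum_x\hat P(x)\ge e^{-C_2K}M^{(K-1)/2}\,M\varphi_t.\tag{12}$$

*Theorem 4:* There is an absolute constant $C_0$ such that, for every machine and every $n\ge1$,

$$\log\Phi_{\lfloor n/C_0\rfloor}-\log(n+1)\le R_n\le\log_2(n+1)\cdot\log\Phi_n+\log(n+1).$$

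*Proof:* A type is determined by its footprint, its last state, and its counts on the $K(H)$ edges outside a spanning tree. So $e^{R_n}\le N_n\le(n+1)\sum_H(n+1)^{K(H)}$, which gives the upper bound.

For the lower bound, fix a footprint $H$ and a walk of length at most $\ell$ that produces it. The walk passes through the strongly connected components of $H$ in order, with a single edge joining each to the next. Their ranks add up to $K(H)$.

In each component that has an edge, replace the corresponding part of the walk by any walk of Lemma 4 with $M\in\{1,4,\dots,4^{q-1}\}$. Different values of $M$ give disjoint sets of walks. Appending the edge that leaves the component at $t$ multiplies $\hat P$ by at least $1/(e(n_t+1))\ge1/(5eM\varphi_t)$. A component of rank $K\ge1$ thus contributes a factor of at least

$$\frac{e^{-C_2K}}{5e}\sum_{j<q}4^{j(K-1)/2}.$$

For a large enough absolute constant $q$, this is at least $2^K$ for all $K\ge1$.

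Since $\hat P$ factors over the components, the strings with footprint $H$ and length at most $2\cdot4^q\ell$ have total $\hat P$ at least $2^{K(H)}$. Put $C_0=2\cdot4^q$, sum over $H$, and use (5). Q.E.D.

*Corollary 3:* Suppose that from every state at least $V$ states can be reached in fewer than $r$ steps. Then, for an absolute constant $c>0$,

$$R_n\ge c\min\{V,n/r\}-\log(n+1)-1.$$

*Proof:* Let $\ell=\lfloor n/C_0\rfloor$. If some footprint counted in $\Phi_\ell$ has rank at least $V/2$, apply Theorem 4.

Otherwise, generate a walk in $\lfloor\ell/r\rfloor$ rounds. In each round, fix $V$ states reachable from the current state in fewer than $r$ steps. Choose one of their $\alpha V$ outgoing edges uniformly, walk to it by a shortest path, and traverse it.

All vertices of a footprint $H$, except possibly one, have an outgoing edge in $H$. So $H$ contains at most $V+K(H)\le\frac34\alpha V$ of the candidate edges in any round. Each footprint therefore has probability at most $(3/4)^{\lfloor\ell/r\rfloor}$. Hence $\Phi_\ell\ge(4/3)^{\lfloor\ell/r\rfloor}$, and Theorem 4 applies again. Q.E.D.

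We can now return to the finite machines of [1], with no restriction on the relation between $k$ and $n$.

*Theorem 5:* Let $R^*(n,k)$ be the least $R_n(F)$ among strongly connected $k$-state machines. For all $n,k\ge1$, with constants depending only on $\alpha$,

$$R^*(n,k)=\Theta\left(\min\{k,\sqrt n\}\,\log(2+n/k^2)\right).$$

If $k\to\infty$ and $k=o(\sqrt n)$, then $R^*(n,k)\sim\frac{\beta k}2\log(n/k^2)$.

*Proof:* Such a machine has a closed walk from $z_0$ of length at most $2\alpha k^2$ that uses every edge. Its footprint has rank $\beta k+1$. For $n\ge16\alpha k^2$, apply Lemma 4 with $M=\lfloor n/(16\alpha k^2)\rfloor$. Since $(n+1)/M=O(k^2)$, (5) gives

$$R_n\ge\frac{\beta k}2\log\frac n{k^2}-O(k).\tag{13}$$

This proves the lower bound for $k\le a\sqrt n$, where $a>0$ is small enough in terms of $\alpha$. For $k>a\sqrt n$, use Corollary 3 with $V=r=\lceil a\sqrt n\rceil$. For bounded $n$, use $R_n\ge\log\alpha$.

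For the upper bound, take the dictionary machine with internal nodes $0^j$, $0\le j<k$. It has $\beta$ phrases of each length up to $k$, and the further phrase $0^k$. By (9) and (11) with $\lambda=k/n$,

$$R_n\le\frac{\beta k}2\log\left(1+\frac n{k^2}\right)+O(k)+\log(n+1).\tag{14}$$

The last term is at most $\log(1+n/k^2)+2\log k$. This settles the case $k\le\sqrt n$, and with (13) it gives the asymptotic formula. For $k>\sqrt n$, (11) with $\lambda=n^{-1/2}$ gives $R_n=O(\sqrt n)$. Q.E.D.

Theorem 5 gives only the order of $R^*(n,k)$ when $k$ is of order $\sqrt n$ or larger. We also leave open whether $F_{\rm ren}$ minimizes the regret among trap-free machines at every length, as it does the number of types.

## Appendix A: A Lower Bound on the Probability of a Type

We prove Lemma 2. Form a multigraph with $n_{sa}$ distinguishable copies of each edge $(s,a)$. Call a walk from the initial state that uses every copy exactly once a *trail*. Each string in $T$ corresponds to $\prod n_{sa}!$ trails. Let $\kappa$ be the number of trails divided by $\prod_sn_s!$, which is Whittle's cofactor. Then

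$$\hat P(T)=\kappa\prod_s\frac{\prod_aw(n_{sa})}{w(n_s)}.\tag{A.1}$$

Since $w(n_{s0})\ge w(n_s)$, it remains to bound $\kappa$.

We use a randomized form of Fleury's algorithm for Euler trails. Given an initial part of a trail, call an unused copy leaving the current state *allowed* if some completion begins with it, and *forbidden* otherwise. At every step choose uniformly among the allowed copies.

Suppose $e$ is forbidden at state $s$. Write any completion as $UW$, where $U$ is closed at $s$ and $W$ begins with $e$. We claim that

$$\text{no state reached by a step of }W\text{ lies on }U.\tag{A.2}$$

Otherwise $U=U_1U_2$ and $W=W_1W_2$, where $W_1$ is nonempty and ends at the same state as $U_1$. Then $W_1U_2U_1W_2$ is a completion beginning with $e$, a contradiction.

In particular, $e$ is the last exit from $s$ in every completion. So at most one copy is forbidden at $s$, and it stays forbidden until it is the only one left.

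Let $D_s$ be the number of unused copies at $s$ on the first visit at which one is forbidden, with $D_s=1$ if this never happens. The product of the numbers of allowed copies over all exits from $s$ is $n_s!/D_s$. The logarithm of the number of trails is at least the entropy of our random trail. Hence

$$\log\kappa\ge-\mathbb E\sum_s\log D_s.\tag{A.3}$$

We next show that every outcome satisfies

$$\sum_s(D_s-1)\le m.\tag{A.4}$$

Read the states of the trail backward and erase loops as they form. That is, keep a list of distinct states, and append each state that is not on it. When a state already on the list is read, delete the entries after it. Each such erasure removes a directed cycle of the trail, and different erasures remove disjoint sets of steps. Every cycle contains a deviation, so there are at most $m$ erasures.

If $D_s\ge2$, write the trail from the visit that defines $D_s$ as $UW$. When the backward reading reaches the start of $W$, it appends $s$. By (A.2), none of the earlier entries lies on $U$, so $s$ stays on the list while $U$ is read. Each of the $D_s-1$ exits from $s$ in $U$ then causes an erasure. This proves (A.4).

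Finally,

$$\Pr\{2\le D_s\le L\}\le Lm_s/n_s.\tag{A.5}$$

To see this, draw in advance a uniform ordering of the copies leaving $s$, and follow it until one is forbidden. This leaves the law of the trail unchanged. If $D_s\ge2$, the remaining $D_s$ copies cannot all carry the letter $0$, because parallel copies are interchangeable and exactly one is forbidden. So on the event in (A.5), one of the $m_s$ deviations is among the last $L$ copies in the ordering. A union bound gives (A.5).

For $D>L$, concavity gives $\log D\le(D-1)\log(L+1)/L$. Split the sum in (A.3) according to whether $D_s>L$, and apply (A.4) and (A.5). This yields (7). Q.E.D.

## Appendix B: Proof of (9) and Lemma 3

Lagrange inversion gives $\sum_ii^iz^i/i!=1/(1-\theta)$ for $z=\theta e^{-\theta}$, $0\le\theta<1$. Thus $g(u)=-\log(1-\theta)$ when $u=\theta-1-\log\theta$, and

$$I=\int_0^\infty g(u)\,du=\int_0^1-\log(1-\theta)\left(\frac1\theta-1\right)d\theta=\frac{\pi^2}6-1.$$

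By (6), $w(i)\le1/(2\sqrt i)\le\binom{2i}i4^{-i}$ for $i\ge1$. The last expression is the coefficient of $z^i$ in $(1-z)^{-1/2}$, which proves the inequalities in (9).

For Lemma 3, let $g_b(u)=\log\sum_{i\le b}w(i)e^{-iu}$. Fix $t>\sqrt{\beta I}$ and $U>0$, and put $C=U/t$ and $\eta=(1-\beta I/t^2)/2$. Define

$$I_1=\int_0^Ug_b(u)\,du,\qquad I_2=\int_0^U-ug_b'(u)\,du=I_1-Ug_b(U).$$

Both are at most $I$, and both tend to $I$ as $b,U\to\infty$.

Draw the entries of a plan independently, with $\Pr\{v_{ja}=i\}$ proportional to $w(i)e^{-itj/\sqrt n}$ for $0\le i\le b$. The weight of a plan equals its probability times

$$\exp\left(\beta\sum_{j\le J}g_b(tj/\sqrt n)+\frac t{\sqrt n}\,\mathrm{cost}\right).$$

By convergence of Riemann sums, the first term in the exponent is $(\beta I_1/t+o(1))\sqrt n$, and the mean cost is $(\beta I_2/t^2+o(1))n$. The variance of the cost is at most $\beta b^2J^3=O(n^{3/2})$.

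With probability tending to one, the cost is therefore within $n^{0.9}$ of its mean, and in particular at most $(1-\eta)n$. These plans have total weight at least

$$\exp\big((\beta(I_1+I_2)/t-o(1))\sqrt n\big).$$

Choose $t$ close to $\sqrt{\beta I}$, and $b$ and $U$ large. Since $c_\alpha=2\sqrt{\beta I}$, the lemma follows. Q.E.D.

## Appendix C: Proof of Lemma 4

The closed walk has length at most $2|y|$, which gives the bound on lengths.

Suppress every vertex other than $s$ and $t$ that has exactly one incoming and one outgoing edge in $H$. This changes neither $\hat P$ nor the rank. All remaining vertices other than $s$ and $t$ have degree at least three, so at most $2K$ vertices and $3K$ edges remain. All $O(K)$ terms below have absolute constants.

Put $\gamma_e=M\varphi_e$. This is a circulation, and we write $\gamma_v$ for its outflow at $v$. Let $\Lambda$ be the largest value of $\prod\gamma_e$ over undirected spanning trees.

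*Number of types.* Let the $\psi_e$ be independent and uniform on $\{0,\dots,\gamma_e\}$, and let $Z$ be the vector of net outflows of $\psi$. Its covariance is $\Sigma=GDG^{\mathsf T}$, where $G$ is the incidence matrix and $D$ is diagonal with $D_{ee}\le\gamma_e^2$.

The minors of $G$ lie in $\{0,\pm1\}$ and vanish unless their edges form a forest. Since all $\gamma_e\ge1$, the Cauchy–Binet formula gives $\det(\mathrm{Id}+\Sigma)\le2^{5K}\Lambda^2$.

Add independent noise, uniform on $[0,1)$, to each coordinate of $Z$, and apply the Gaussian upper bound on differential entropy. This shows that the entropy of $Z$ is at most $\log\Lambda+O(K)$. Some value of $Z$ is thus shared by at least

$$e^{-O(K)}\Lambda^{-1}\prod_e\gamma_e\tag{C.1}$$

vectors $\psi$. Fix one of them, $\psi'$, and let $y_e$ be the counts of $y$. For each such $\psi$, the counts $n_e=y_e+2\gamma_e+\psi_e-\psi'_e$ lie in $(\gamma_e,4\gamma_e]$ and have the same net outflows as $y$. By Euler's theorem, they are the counts of a walk from $s$ to $t$.

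*Probability of each type.* By the last-exit formula for Euler trails [14], equivalent to Whittle's formula [6], the factor $\kappa$ in (A.1) equals $\mathrm{arb}(n)/\prod_{v\ne t}n_v$. Here $\mathrm{arb}(n)$ is the sum of $\prod n_e$ over the spanning trees directed toward $t$. It is at least $\mathrm{arb}(\gamma)$.

By the matrix-tree theorem, $\mathrm{arb}(\gamma)$ is the determinant of the directed Laplacian of $\gamma$ with row and column $t$ removed. Since $\gamma$ is a circulation, the symmetric part of this matrix is half the reduced undirected Laplacian.

The determinant of a real matrix with positive definite symmetric part is at least the determinant of that part (the Ostrowski–Taussky inequality [15]). Hence $\mathrm{arb}(\gamma)\ge2^{-2K}\Lambda$. With (A.1) and (6), each of our types satisfies

$$\hat P(T)\ge e^{-O(K)}\Lambda\,\gamma_t\prod_v\gamma_v^{-1/2}\prod_e\gamma_e^{-1/2}.\tag{C.2}$$

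The product of (C.1) and (C.2) is $e^{-O(K)}\gamma_t\left(\prod_e\gamma_e/\prod_v\gamma_v\right)^{1/2}$. At a vertex $v$ with $d$ outgoing edges, the product of their $\gamma_e$ divided by $\gamma_v$ is at least $M^{d-1}/d\ge(M/2)^{d-1}$. The exponents $d-1$ add up to $K-1$, and (12) follows. Q.E.D.
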